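\documentclass[aps,pre,amsmath,amsfonts,amssymb,nofootinbib,notitlepage,a4paper]{revtex4}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\tmin{{\theta_{\rm min}}}
\def\sgn{{\rm sgn}}
\def\dd{{\rm d}}
\def\pf{\noindent\emph{Proof.} }
\def\qed{\hfill$\square$\medskip}

\begin{document}

\title{The price of a deadline for minimal contagious sets in regular graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In bootstrap percolation a vertex becomes active once $l$ of its neighbours are active. The cavity method estimates the minimal density of seeds that activates a graph by imposing a deadline $T$, and by letting $T$ diverge after the number $N$ of vertices. Guggiola and Semerjian conjectured that the two limits can be exchanged on random regular graphs. We prove this, by showing that the deadline costs there an extra density $O(1/\ln T)$, and we determine how badly the exchange can fail on other graphs. For degree $k+1$, threshold $2\le l\le k-1$ and $T\le N/(\ln N)^3$, the worst-case extra density is of order exactly $\ln(N/T)/\ln N$. For $2\le l\le k/2$ the failure occurs on expanders of arbitrarily large girth: we construct such graphs that are activated by $O(\ln^2N)$ seeds, but that need a positive fraction of seeds to be activated within $N^{0.99}$ steps. The main tool is a proof, based on Hilbert's inequality, that Valiant's depth reduction lemma is optimal up to a constant for acyclic digraphs of bounded degree with $\nu$ nodes, at all depths up to $\nu/(\ln\nu)^3$.
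\end{abstract}

\maketitle

\section{Introduction}

The threshold model~\cite{Granovetter}, or bootstrap percolation~\cite{CLR}, describes the irreversible spreading of an activity through a network. Some vertices, the seeds, are active from the start, and any other vertex joins them when enough of its neighbours have done so. A set of seeds that ends up activating every vertex is called contagious. Finding a small one is a basic problem of viral marketing~\cite{Kempe}. It is hard in the worst case~\cite{Chen,Dreyer}, and it has been studied in detail on expanders~\cite{CFKR} and on sparse random graphs~\cite{Torino,GS,SPZ}.

Being contagious is not a local property, because an activation can be the end of an arbitrarily long chain of causes. The statistical mechanics approach of Altarelli, Braunstein, Dall'Asta and Zecchina~\cite{Torino} therefore asks for complete activation within $T$ steps. Guggiola and Semerjian~\cite{GS} treated this version on random regular graphs with the cavity method, and obtained their predictions for the unconstrained problem by taking $N\to\infty$ first and $T\to\infty$ afterwards. The unconstrained problem itself is defined by the opposite order. They conjectured that the order is immaterial on random regular graphs (Sec.~II\,C of~\cite{GS}).

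The quantity at stake is the number of additional seeds that a deadline makes necessary. It differs from the maximal duration of the process~\cite{BP}, since the seeds may be chosen anew once the deadline is known. It is easily bounded when the threshold is the degree minus one. Contagious sets are then decycling sets, and a forest can be cut into small pieces at little cost~\cite{dismantling}. For smaller thresholds we know of no earlier proof of the conjecture, nor of an example of regular graphs on which the exchange fails.

We prove the conjecture, and our main results show how far it can be extended. For all thresholds from $2$ to the degree minus two we find, up to a constant factor, the largest price of a deadline $T\le N/(\ln N)^3$ among regular graphs. It remains a positive fraction of the vertices for $T=N^{0.99}$. When the threshold is less than half the degree, the same order is reached, for $T\le N/(\ln N)^5$, on expanders of large girth. The exchange of limits thus follows neither from the local convergence to a tree, nor from expansion, nor from the two together.

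The constructions rest on acyclic digraphs whose depth is expensive to reduce, a subject that goes back to Erd\H{o}s, Graham and Szemer\'edi~\cite{EGS} and to Valiant~\cite{Valiant77}. The examples we know of do not match Valiant's upper bound in the range we need, so we give a new one that does.

Section~\ref{sec_def} contains the definitions, the earlier bounds and the statements. Random regular graphs are treated in Sec.~\ref{sec_random}. The digraphs are constructed in Sec.~\ref{sec_dag} and converted into regular graphs in Sec.~\ref{sec_graphs}. Open questions are listed in Sec.~\ref{sec_conclu}, and one probabilistic lemma is proved in the Appendix.

\section{Definitions and main results}
\label{sec_def}

\subsection{The dynamics and the optimization problem}

Let $G$ be a simple graph on $N$ vertices, regular of degree $d=k+1\ge3$, and let $l\ge1$ be the threshold. At time $0$ the active vertices are those of a set $S$ of seeds. A vertex is active at time $t\ge1$ if it was active at time $t-1$, or if at least $l$ of its neighbours were. We write $m(G,T)$ for the least size of a set $S$ for which all vertices are active at time $T$, and $m(G)$ for the least size of a contagious set. The densities studied in~\cite{GS} are
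\begin{equation}
\tmin(G,T)=\frac{m(G,T)}{N}\ ,\qquad \tmin(G)=\frac{m(G)}{N}\ .
\end{equation}
They coincide for $T\ge N$. The worst-case price of a deadline is
\begin{equation}
\Delta_{k,l}(N,T)=\frac1N\max_G\,[m(G,T)-m(G)]\ ,
\end{equation}
where $G$ runs over the $(k+1)$-regular graphs with at most $N$ vertices.

We denote by $e(A)$ the number of edges inside a vertex set $A$. A graph has edge expansion at least $h$ if every set $A$ containing at most half of the vertices is joined to its complement by at least $h|A|$ edges. The positive constants $c,C$, and those implied by $O$ and $\Theta$, depend only on $k$ and $l$ unless a subscript says otherwise.

\subsection{General bounds and relation with depth reduction}
\label{sec_bounds}

The extreme thresholds are simple. For $l=k+1$ every contagious set finishes in one step. For $l=k$ the complement of a contagious set is a forest. One roots its trees, and adds to the seeds the least populated residue class of the depth modulo $T+1$. For $l=1$ one does the same with the distance to the seeds. Hence
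\begin{equation}
\Delta_{k,l}(N,T)\le\frac1{T+1}\qquad\text{for } l\in\{1,k,k+1\}\ .
\label{eq_easy}
\end{equation}

For any threshold, Valiant's argument~\cite{Valiant77} gives
\begin{equation}
\Delta_{k,l}(N,T)\le l\,\frac{\ln(4N/T)}{\ln N}\qquad\text{for }1\le T\le N\ .
\label{eq_valiant}
\end{equation}
To see this, start from a minimal contagious set. Label each non-seed vertex by its activation time minus one, written with $b=\lceil\log_2N\rceil$ bits. Select $l$ earlier neighbours of this vertex, and draw an arc to it from those that are not seeds. Classify the arcs by the most significant bit in which the two labels differ. Put $j=b-\lfloor\log_2T\rfloor$, and add to the seeds the heads of the arcs in the $j$ smallest classes. This costs at most $lNj/b$ seeds. After these $j$ bits are erased, the labels still increase along all other arcs and take at most $T$ values. The process therefore ends within $T$ steps.

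The same argument applies to an acyclic digraph of bounded degree with $\nu$ nodes. Its depth, the number of nodes of a longest directed path, can be reduced to $L$ by deleting $O(\nu\ln(4\nu/L)/\ln\nu)$ nodes. The lower bounds we know of, for bounded in-degree, are as follows.
\begin{itemize}
\item Schnitger~\cite{Schnitger} showed that $\Omega_\varepsilon(\nu)$ deletions can be needed for $L=\nu^{1-\varepsilon}$.
\item Alwen, Blocki and Pietrzak~\cite{ABP}, building on~\cite{EGS}, obtained $\Omega(\nu/\ln\nu)$ deletions for $L$ proportional to $\nu$.
\item In between, Blocki and Cinkoske~\cite{BC} obtained $\Omega(\nu\ln\ln\nu/\ln\nu)$ deletions for $L=\nu/(\log\nu)^{1+\log\log\nu}$. This is a factor $\ln\ln\nu$ below Valiant's bound.
\end{itemize}

\subsection{Main results}

The first statement settles the conjecture of~\cite{GS}.

\begin{theorem}
\label{th_random}
Let $k\ge2$ and $l\ge1$. With probability tending to $1$ as $N\to\infty$, a uniformly random $(k+1)$-regular graph $G$ satisfies
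\begin{equation}
0\le\tmin(G,T)-\tmin(G)\le\frac{C}{\ln T}\qquad\text{for all }T\ge2\ .
\end{equation}
\end{theorem}

It follows that $\limsup_N\mathbb E[\tmin(G)]=\lim_T\limsup_N\mathbb E[\tmin(G,T)]$, and likewise with $\liminf$. In particular, if the large $N$ limits exist for finite $T$, then the unconstrained limit exists too and is their limit as $T\to\infty$. We do not address the existence at finite $T$.

The next statement shows that (\ref{eq_valiant}) is the truth for all thresholds not covered by (\ref{eq_easy}).

\begin{theorem}
\label{th_worst}
Let $2\le l\le k-1$. For $N$ large enough and all $1\le T\le N/(\ln N)^3$,
\begin{equation}
c\,\frac{\ln(N/T)}{\ln N}\le\Delta_{k,l}(N,T)\le C\,\frac{\ln(N/T)}{\ln N}\ .
\end{equation}
For each $N$ a single graph gives the lower bound for all these $T$.
\end{theorem}

When the threshold is less than half the degree, the examples can be locally tree-like expanders.

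\begin{theorem}
\label{th_girth}
Let $2\le l\le k/2$. For every $g$ there are $(k+1)$-regular graphs $G$, with arbitrarily large numbers $N$ of vertices, that have girth larger than $g$, edge expansion at least $c$, and
\begin{equation}
m(G)\le C\ln^2N\ ,\qquad m(G,T)\ge cN\,\frac{\ln(N/T)}{\ln N}\quad\text{for all }1\le T\le\frac{N}{(\ln N)^5}\ .
\end{equation}
The constants $c$ and $C$ do not depend on $g$.
\end{theorem}

Letting $g$ grow gives a sequence of expanders with the same local limit as random regular graphs, along which $\tmin(G)\to0$ while $\tmin(G,\lfloor N^{0.99}\rfloor)$ stays bounded away from zero.

Both constructions start from the digraphs of the last statement, which closes the gap mentioned in Sec.~\ref{sec_bounds}.

\begin{theorem}
\label{th_dag}
There are acyclic digraphs with arbitrarily many nodes $\nu$, and with in- and out-degrees at most $2$, that have the following property. For every $1\le L\le\nu/(\ln\nu)^3$, reducing the depth to $L$ requires the deletion of at least $c\,\nu\ln(\nu/L)/\ln\nu$ nodes, where $c$ is an absolute constant.
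\end{theorem}

\section{Exchange of the limits on random regular graphs}
\label{sec_random}

We cut the history of the activation into consecutive blocks and fragment each block. The fragmentation is the one used by Janson and Thomason~\cite{JT} for the components of a dismantled graph. It relies on the standard fact that small sets are almost forests.

\begin{lemma}
\label{lem_sparse}
Let $C_0=2+d\ln4$. With probability tending to $1$, every set $A$ of $a$ vertices of a random $d$-regular graph, $1\le a\le N/4$, satisfies $e(A)\le a+C_0a/\ln(N/a)$.
\end{lemma}

\pf It suffices to work in the configuration model, which is simple with probability bounded away from zero. Choose the set, choose one half-edge from each of $b\le da/2$ internal edges, and reveal their partners. The probability that some set of size $a$ spans $b$ edges is at most
\begin{equation}
\left(\frac{eN}{a}\right)^a2^{da}\left(\frac{2a}{N}\right)^b\le(e4^d)^a\left(\frac aN\right)^{b-a}\ .
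\end{equation}
Let $b$ be the least integer exceeding the claimed bound. The right-hand side is then at most $e^{-a}$, and it tends to $0$ for each fixed $a$ because $b\ge a+1$. Its sum over $a$ tends to $0$ by dominated convergence. \qed

\noindent\emph{Proof of Theorem~\ref{th_random}.} Assume the conclusion of the lemma. We may suppose that $64\le T\le N$. Put $K=\lfloor\sqrt T\rfloor$, $h=\lfloor K/2\rfloor$ and $\varepsilon=C_0/\ln(K/2)$. Take a minimal contagious set and list the other vertices in order of activation. Cut the list into $K$ consecutive blocks of at most $2N/K$ vertices.

Let $B$ be a connected component, with more than $h$ vertices, of the graph induced by a block. Choose a rooted spanning tree of $B$. By the lemma at most $\varepsilon|B|+1$ edges of $B$ lie outside the tree. Add to the seeds one endpoint of each of them, and also the least populated residue class of the depth modulo $h$. Over all such components this costs at most $(\varepsilon+2/h)N$ seeds.

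Every path of non-seed vertices inside a block now has fewer than $2h$ vertices. Each vertex of the list has $l$ neighbours that are seeds or precede it in the list. Hence a block is entirely active at most $2h$ steps after the preceding blocks are. The total time is at most $2hK\le T$, and $\varepsilon+2/h=O(1/\ln T)$. \qed

The proof applies unchanged to thresholds that depend on the vertex.

\section{Acyclic digraphs whose depth is expensive to reduce}
\label{sec_dag}

An \emph{$L$-labelling} of a digraph is a map $t$ from its nodes to $\{0,\dots,L-1\}$. It \emph{violates} the arc $u\to v$ if $t_u\ge t_v$.

\subsection{An inequality on the line}

We first give the arc $u\to v$ the weight $1/(v-u)$, for $1\le u<v\le n$. A similar distribution of lengths is used in~\cite{ABH}. The Fourier argument below is related to the analysis of the maximum acyclic subgraph problem in~\cite{CMM}, and to the role of the Hilbert matrix in triangular truncation~\cite{KP}. What matters here is that $\ln n$ and $\ln L$ come out with the same coefficient.

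\begin{lemma}
\label{lem_hilbert}
For every $L$-labelling $t$ of $\{1,\dots,n\}$,
\begin{equation}
\sum_{u<v,\ t_u\ge t_v}\frac1{v-u}\ \ge\ \frac n2\left(\ln\frac nL-3\right)\ .
\end{equation}
\end{lemma}

\pf Hilbert's inequality, with Schur's optimal constant (see~\cite{MV}), states that
\begin{equation}
\Big|\sum_{u\ne v}\frac{z_v\overline{z_u}}{v-u}\Big|\le\pi\sum_u|z_u|^2
\end{equation}
for all complex $z_1,\dots,z_n$. With $z_u=e^{it_u\xi}$ it shows that
\begin{equation}
Q(\xi)=\sum_{u<v}\frac{\sin((t_v-t_u)\xi)}{v-u}
\end{equation}
satisfies $|Q(\xi)|\le\pi n/2$ for all real $\xi$. Consider the kernel
\begin{equation}
\kappa(\xi)=\sum_{j=1}^{L-1}\sin(j\xi)+\frac12\sin(L\xi)=\frac{1-\cos(L\xi)}{2\tan(\xi/2)}\ .
\end{equation}
It is non-negative on $[0,\pi]$, and its integral there is at most $\sum_{j\le L,\ j\text{ odd}}2/j\le\ln L+2$. By orthogonality, $\sgn(j)=\frac2\pi\int_0^\pi\sin(j\xi)\kappa(\xi)\,\dd\xi$ for all integers $|j|<L$, where $\sgn(0)=0$. Therefore
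\begin{equation}
\sum_{u<v}\frac{\sgn(t_v-t_u)}{v-u}=\frac2\pi\int_0^\pi Q(\xi)\kappa(\xi)\,\dd\xi\le n(\ln L+2)\ .
\end{equation}
The total weight is $\sum_{j=1}^{n-1}(n-j)/j\ge n(\ln n-1)$. The difference between the total weight and the signed sum is at most twice the violated weight. \qed

\subsection{Reduction to bounded degree}

We sample the weighted digraph, and then replace each node by a superconcentrator. This last step follows the reduction of Blocki and Cinkoske~\cite{BC}, with a simpler component.

A \emph{$p$-superconcentrator} is an acyclic digraph with $p$ inputs and $p$ outputs in which, for every $j\le p$, any $j$ inputs are joined to any $j$ outputs by $j$ node-disjoint paths. Superconcentrators with $O(p)$ nodes and arcs exist~\cite{Valiant76,Pippenger}.

We normalize them in three steps. First attach new terminals, so that each input and output has degree one. Next replace each other node by a directed path, whose first nodes receive one incoming arc each and whose remaining nodes emit one outgoing arc each. Finally subdivide every arc. The result is still a superconcentrator of size $\Theta(p)$. Its in- and out-degrees are at most $2$, and the in-neighbours of a node of in-degree $2$ have in-degree $1$.

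\begin{lemma}
\label{lem_dag}
For all large $n$ there is an acyclic digraph $D_n$ with $\nu=\Theta(n\ln^2n)$ nodes such that:
\begin{itemize}
\item[(i)] its in- and out-degrees are at most $2$, and the in-neighbours of a node of in-degree $2$ have in-degree $1$;
\item[(ii)] for $1\le L\le e^{-6}n$, every $L$-labelling violates at least $n\ln n\,\ln(n/L)$ arcs.
\end{itemize}
\end{lemma}

\pf For $1\le u<v\le n$, draw independently a Poisson number of arcs $u\to v$, with mean $16\ln n/(v-u)$. Fix $L\le e^{-6}n$ and an $L$-labelling. By Lemma~\ref{lem_hilbert} the number of violated arcs is a Poisson variable of mean
\begin{equation}
\mu\ge4n\ln n\,\ln(n/L)\ge24\,n\ln n\ .
\end{equation}
It is below $\mu/2$ with probability at most $e^{-\mu/8}\le n^{-3n}$. There are at most $n^{n+1}$ choices of $L$ and of the labelling. Moreover each in- or out-degree is Poisson with mean at most $16\ln n\,(1+\ln n)$, so with high probability none exceeds $p=\lceil40\ln^2n\rceil$. We fix an outcome $D'$ that obeys this degree bound, and in which every such labelling violates at least $2n\ln n\,\ln(n/L)$ arcs.

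Replace each node $v$ of $D'$ by a copy $\Sigma_v$ of a normalized $p$-superconcentrator. Each arc $u\to v$ becomes an arc from an output of $\Sigma_u$ to an input of $\Sigma_v$, no terminal being used twice. This defines $D_n$, which satisfies (i).

Let $s$ be an $L$-labelling of $D_n$, and let $b_v$ be the number of arcs it violates inside $\Sigma_v$. Let $t_v$ be the least $t\ge0$ such that at most $b_v$ inputs of $\Sigma_v$ have a label larger than $t$. Clearly $t_v\le L-1$.

We claim that at most $b_v$ outputs of $\Sigma_v$ have a label smaller than $t_v$. Otherwise $t_v\ge1$, and by minimality more than $b_v$ inputs have a label at least $t_v$. There would be $b_v+1$ disjoint paths from such inputs to such outputs. Each of them contains a violated arc, which is a contradiction.

Now let $u\to v$ be an arc of $D'$ with $t_u\ge t_v$. Its image in $D_n$ starts at an output with label smaller than $t_u$, or ends at an input with label larger than $t_v$, or is violated by $s$. The first two cases account for at most $2\sum_vb_v$ arcs. So $t$ violates at most twice as many arcs in $D'$ as $s$ does in $D_n$, which proves (ii). \qed

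\noindent\emph{Proof of Theorem~\ref{th_dag}.} Suppose that deleting a set $Z$ of nodes reduces the depth of $D_n$ to $L$. Label the nodes of $Z$ by $0$, and each other node by the number of arcs of a longest remaining path that ends at it. Only the at most $4|Z|$ arcs that meet $Z$ can be violated. For $L\le\nu/(\ln\nu)^3$ and $n$ large we have $L\le e^{-6}n$ and
\begin{equation}
\ln(n/L)\ge\ln(\nu/L)-2\ln\ln\nu-O(1)\ge\tfrac14\ln(\nu/L)\ .
\label{eq_logs}
\end{equation}
Since $n\ln n=\Theta(\nu/\ln\nu)$, the theorem follows from (ii). \qed

\section{Regular graphs on which the limits do not commute}
\label{sec_graphs}

Activity can cross an undirected edge in either direction, and a fast contagious set need not resemble a slow one. We must therefore force every economical activation to follow the arcs of $D_n$. One-way gadgets are familiar from hardness proofs~\cite{Chen}. We describe a network of them first, and then realize it in two ways.

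\subsection{A network of hubs and gates}
\label{sec_network}

Add to $D_n$ a source $*$, with arcs from $*$ (possibly parallel) that bring the in-degree of every node of $D_n$ to exactly $2$. The network is made of disjoint vertex sets, called units, of two kinds.
\begin{itemize}
\item The \emph{hubs} are a unit $O_v$ for each node $v$, including $*$, and a \emph{wire} $W_\alpha$ for each arc $\alpha$.
\item The \emph{gates} are a \emph{valve} $V_\alpha$ for each arc $\alpha$, and a \emph{junction} $J_v$ for each node $v\ne*$.
\end{itemize}
Each gate is an independent set of $M$ vertices. If $\alpha$ leaves $u$, every vertex of $V_\alpha$ has $d-1$ neighbours in $O_u$ and one in $W_\alpha$. If $\alpha$ and $\beta$ are the two arcs entering $v$, every vertex of $J_v$ has one neighbour in $W_\alpha$, $l-1$ in $W_\beta$, and $d-l$ in $O_v$. There are no other edges between distinct units.

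In both realizations a fully active valve will activate its wire, and a fully active junction $J_v$ will activate $O_v$. Once $O_*$ is active, the whole network then follows in topological order.

For the converse, suppose that each unit $U$ is given a time $\tau(U)\in\{0,\dots,T\}$. We say that $U\ne O_*$ is \emph{enabled at time $t$} in the following cases:
\begin{itemize}
\item $U$ is a hub, and some adjacent gate has $\tau<t$;
\item $U$ is the valve of an arc leaving $u$, and $\tau(O_u)<t$;
\item $U=J_v$, and either $\tau(O_v)<t$, or both wires entering $v$ have $\tau<t$.
\end{itemize}
Since $l\ge2$, a vertex in a gate that is not enabled at time $t$ has fewer than $l$ neighbours in units with $\tau<t$. A unit $U\ne O_*$ is \emph{forced} if it is not enabled at time $\tau(U)$.

\begin{lemma}
\label{lem_forced}
If $T+1\le e^{-6}n$, then for every choice of the times the number $F$ of forced units satisfies
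\begin{equation}
F\ge\frac14\,n\ln n\,\ln\frac n{T+1}\ .
\label{eq_forced}
\end{equation}
\end{lemma}

\pf Call a node $v\ne*$ good if none of the following units is forced: $O_v$, $J_v$, the valves and wires of the arcs entering $v$, and the valves of the arcs leaving $v$. At most $2F$ nodes are not good.

Let $v$ be good. The valves of the arcs leaving $v$ are later than $O_v$, so $O_v$ must be enabled by its junction, and $\tau(J_v)<\tau(O_v)$. The junction must then be enabled by its two wires, which are earlier than it. Each of these wires must in turn be enabled by its valve, and that valve by the hub at the tail of its arc. Thus $\tau(O_u)<\tau(O_v)$ for both arcs $u\to v$.

The $(T+1)$-labelling $v\mapsto\tau(O_v)$ of $D_n$ therefore violates at most $4F$ arcs, and Lemma~\ref{lem_dag} applies. \qed

\subsection{The case $2\le l\le k-1$}

We prove here the lower bound of Theorem~\ref{th_worst}; the upper bound is (\ref{eq_valiant}). Put $q=d-l\ge2$ and $M=2$. Each hub then has an even number $2a$ of edges to gates.

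To build such a hub, take vertices $x_i,y_i$ with $i\in\mathbb Z_{a+d}$, and the edges $x_iy_{i+j}$ for $0\le j\le q$. Delete $a$ of the edges with $j=2$, and attach one edge towards a gate to each of their $2a$ endpoints. The hub is connected, because the edges with $j=0,1$ form a Hamilton cycle. Each of its vertices has degree $q+1$ so far, and receives $l-1$ further edges from a \emph{reservoir}.

The reservoir is a ring of $R$ blocks. A block is the complete graph $K_{d+1}$ minus two disjoint edges, whose four endpoints are called ports. Two ports are joined to the adjacent blocks of the ring, and the other two to hub vertices. The total number of hub vertices is even, so $R$ can be chosen to supply exactly the edges needed. The resulting graph $G$ is simple and $d$-regular, with $\Theta(\nu)$ vertices.

A block has $d-3\ge l-1$ vertices that are not ports. If $l-1$ of them are seeds, a port activates as soon as its outer neighbour is active, and one active port activates the whole block. So $(l-1)R+1$ seeds activate the reservoir. Every hub vertex then needs only one more active neighbour. The hubs thus behave as required in Sec.~\ref{sec_network}, and one seed in $O_*$ completes the activation. Hence
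\begin{equation}
m(G)\le(l-1)R+2\ .
\end{equation}

Conversely, let $S$ activate $G$ within $T$ steps. Every block contains at least $l-1$ seeds, because the first of its non-seed vertices to activate has at most one neighbour outside it. Let $\tau(U)$ be the first time at which the unit $U$ contains an active vertex. A unit without seeds is not forced. For a gate this follows from the remark made before Lemma~\ref{lem_forced}. For a hub it holds because the reservoir supplies only $l-1$ neighbours to each vertex. Therefore
\begin{equation}
m(G,T)-m(G)\ge\frac14\,n\ln n\,\ln\frac n{T+1}-2\ .
\end{equation}
Given $N$, choose the largest $n$ for which $G$ has at most $N$ vertices, so that $N=\Theta(n\ln^2n)$. For $T\le N/(\ln N)^3$ and $N$ large we get $\ln(n/(T+1))\ge\frac14\ln(N/T)$, as in (\ref{eq_logs}). This proves Theorem~\ref{th_worst}. \qed

\subsection{The case $2\le l\le k/2$: expanders of large girth}
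\label{sec_girth}

We now prove Theorem~\ref{th_girth}. Cliques are no longer available. We use large units instead, and show that forcing a unit costs on average a number of seeds proportional to its size.

\subsubsection{Construction}

Here $\rho=(d-l)/l>1$. Fix an integer $r$ with $\rho^r\ge4d$, and let $M$ be the least multiple of $2l^{2r+4}$ above $\ln^2n$. All the cardinalities below are then even integers.

An \emph{amplifier with $a$ inputs} consists of layers numbered $0,\dots,r$, layer $j$ having $a\rho^j/l$ vertices. Each vertex has $l$ backward and $d-l$ forward half-edges. The forward half-edges of a layer are matched to the backward ones of the next. There remain $a$ inputs in layer $0$, and $a\rho^{r+1}\ge4da$ outputs in layer $r$. In a simple graph, an amplifier whose inputs all come from active vertices activates layer by layer.

A wire is an amplifier whose $M$ inputs come from its valve. For $v\ne*$, the hub $O_v$ is an amplifier whose $(d-l)M$ inputs come from $J_v$. The other edges between such a hub and the gates use at most $2(d-1)M$ of its outputs. The unused outputs of the hub are matched among themselves.

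The hub $O_*$ is made of a ring of amplifiers $P_1,\dots,P_\nu$, with $M$ inputs each, and of one large amplifier $X$. In the last layer of $P_i$, $M$ distinct vertices send one output each to the next amplifier of the ring. All the other outputs of the ring form the inputs of $X$. There are at least $\nu M$ of them, so $X$ has enough outputs for the at most $2\nu$ valves of the arcs leaving $*$. Its unused outputs are also matched among themselves.

It remains to choose the matchings. Between layers $0$ and $1$ of $X$ we put a fixed biregular graph $Y$, with girth larger than $g$ and with edge expansion at least a constant $h>0$ independent of $g$. For large $n$, such a graph is found among the random lifts of $K_{l,d-l}$. Indeed, random lifts of a connected graph with more edges than vertices have edge expansion bounded below with high probability~\cite{AL}. Their numbers of short cycles are asymptotically Poisson, so their girth exceeds $g$ with probability bounded away from zero.

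The other half-edges fall into $O(\nu)$ \emph{bundles}, one for each of the matchings described above. Each bundle carries at least $M$ edges. The following lemma is proved in the Appendix.

\begin{lemma}
\label{lem_match}
Let $\eta=1/(2d+2)$. There is $\varepsilon\in(0,1/2)$, depending only on $k$ and $l$, with the following property. For $g\ge2$ and $n$ large enough, the bundles can be matched so that the resulting graph $G$ has girth larger than $g$, and
\begin{equation}
e(A)\le(1+\eta)|A|+O_g(\nu\ln M)
\label{eq_match}
\end{equation}
for every set $A$ that avoids $O_*$ and has at most $w=\lceil\varepsilon M\rceil$ vertices in each unit.
\end{lemma}

This graph is simple and $d$-regular, with $N=\Theta(\nu M)=\Theta(n\ln^4n)$ vertices. Layer $0$ of $P_1$ activates the ring, then $X$, and then the rest of the network. Hence $m(G)\le M/l=O(\ln^2N)$.

\subsubsection{Expansion}

Every vertex is within a bounded distance of $Y$. From the ring one walks forward, since each vertex in a last layer of the ring has an edge to $X$. From any other vertex one walks backward. By Lemma~\ref{lem_dag}(i), each node either receives an arc from $*$, or has in-neighbours that do.

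Consider a cut of $G$ with $b$ edges, and let $A$ be a side that contains at most half of $Y$. Then $|A\cap Y|\le b/h$. A shortest path from a vertex of $A$ to $Y$ either ends in $A\cap Y$ or uses an edge of the cut. The degrees and the lengths of these paths are bounded, so $|A|\le C(b/h+b)$. The edge expansion is thus bounded below, independently of $g$.

\subsubsection{The cost of a fast activation}

Let $S$ activate $G$ within $T$ steps. Put $\tau(O_*)=0$. For the other units define $\tau$ by induction on time: $\tau(U)$ is the first $t$ at which $U$ is enabled or contains at least $w$ active vertices. Every unit has at least $M\ge w$ vertices, so $\tau(U)\le T$.

Let $A$ contain, from each unit $U\ne O_*$, the vertices that are active strictly before $\tau(U)$. There are fewer than $w$ of them in each unit. If $U$ is forced, add to $A$ vertices of $U$ that become active at time $\tau(U)$, until $|A\cap U|=w$. Then $|A|\ge wF$, and (\ref{eq_match}) applies to $A$.

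Consider a vertex $i\in A\setminus S$, activated at time $t$. Its unit has $\tau\ge t$ and is not enabled at time $t$. The vertex $i$ has at least $l$ neighbours that are active before time $t$, and each of them either lies in a unit with $\tau<t$ or belongs to $A$. There are two cases.
\begin{itemize}
\item If $i$ is in a hub, no neighbour of $i$ lies in a unit with $\tau<t$. So $i$ has at least $l\ge2$ earlier neighbours in $A$.
\item If $i$ is in a gate, fewer than $l$ of its neighbours lie in such units. So $i$ has an earlier neighbour in $A$, and this neighbour is in a hub.
\end{itemize}
Let $H$ be the number of vertices of $A$ in hubs. Counting each edge at its later endpoint gives $e(A)\ge|A|+H-2|S|$. The second case also gives $|A|\le|S|+(d+1)H$. Therefore $e(A)\ge(1+2\eta)|A|-3|S|$, and comparison with (\ref{eq_match}) yields
\begin{equation}
3|S|\ge\eta\,\varepsilon MF-O_g(\nu\ln M)\ .
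\label{eq_cost}
\end{equation}

For $T\le N/(\ln N)^5$ and $n$ large we have
\begin{equation}
\ln\frac n{T+1}\ge\ln\frac NT-4\ln\ln N-O(1)\ge\frac16\ln\frac NT\ .
\end{equation}
Lemma~\ref{lem_forced} then gives $MF\ge cN\ln(N/T)/\ln N$. The error term in (\ref{eq_cost}) is $O_g(N\ln\ln N/\ln^2N)$, which is negligible once $n$ is large in terms of $g$. This completes the proof of Theorem~\ref{th_girth}. \qed

\section{Conclusions and perspectives}
\label{sec_conclu}

On random regular graphs, the limit $T\to\infty$ of the problem with a deadline does describe the unconstrained one, as assumed in~\cite{GS}. The property responsible for this is that sets of small density span barely more edges than vertices. Without it, the distinction between $l=k$ and $2\le l<k$, which runs through the cavity analysis of~\cite{GS}, becomes drastic. In the first case a deadline never costs more than a density $1/T$. In the second it can cost a density of order $\ln(N/T)/\ln N$. On the graphs of Theorem~\ref{th_girth}, even an exact solution of the problem with deadline $N^{0.99}$ exceeds the unconstrained optimum by a factor of order at least $N/\ln^2N$.

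Three questions remain open. The first is the true rate in Theorem~\ref{th_random}, for which the cavity data of~\cite{GS} suggest a power of $T$ when $2\le l<k$. The second is whether the exchange of limits can fail on locally tree-like graphs when $k/2<l<k$; our amplifiers do not exist in this range. The third is the behaviour of $\Delta_{k,l}(N,T)$ for $T$ between $N/(\ln N)^3$ and $N$, which the sampling step of Lemma~\ref{lem_dag} does not reach.

\appendix

\section{Proof of Lemma~\ref{lem_match}}

We match each bundle uniformly at random, independently of the others, and then remove the short cycles by switchings.

\subsection{Sparsity}

There are $u=\Theta(\nu)$ units other than $O_*$, each with at most $CM$ vertices. Call a set \emph{admissible} if it avoids $O_*$ and has at most $w$ vertices in each unit. Call $A$ \emph{dense} if every $B\subseteq A$ meets at least $(1+\eta)|B|$ of the edges inside $A$. Among the subsets of any given set, a maximizer of $e(A)-(1+\eta)|A|$ is dense. It therefore suffices to show that, with high probability, every dense admissible set has fewer than $2u\ln(M+1)$ vertices.

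For $i\in A$ in the unit $U$, put $x_i=\ln(M/|A\cap U|)$, so that $x_i\ge\ln(1/(2\varepsilon))$. If $A$ is dense, apply the definition to $B=\{i\in A:x_i>y\}$ and integrate over $y\ge0$. This gives
\begin{equation}
\sum_{\text{edges }ij\text{ inside }A}\max(x_i,x_j)\ge(1+\eta)\sum_{i\in A}x_i\ .
\label{eq_layers}
\end{equation}

Fix the sizes $|A\cap U|$. They determine $\sum_ix_i$, and there are at most $(eC)^{|A|}e^{\sum_ix_i}$ sets with these sizes. On each edge inside $A$, mark the half-edge at an endpoint with the smaller value of $x$. There are at most $2^{d|A|}$ possible sets of marks.

The bundle of a marked half-edge determines the unit $U'$ of its partner, hence the corresponding term on the left of (\ref{eq_layers}). Reveal the partners one at a time. For small $\varepsilon$ at least $M/2$ candidates always remain, so each partner falls in $A$ with conditional probability at most $2d|A\cap U'|/M$. For a set of marks that obeys (\ref{eq_layers}), the product of these bounds is at most $(2d)^{d|A|}e^{-(1+\eta)\sum_ix_i}$. The probability that a dense set with the given sizes exists is thus at most
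\begin{equation}
\left[eC\,(4d)^d\,(2\varepsilon)^\eta\right]^{|A|}\le e^{-|A|}\ ,
\end{equation}
if $\varepsilon$ is small enough in terms of $k$ and $l$. There are at most $(M+1)^u$ choices of the sizes. So a dense admissible set with at least $2u\ln(M+1)$ vertices exists with probability at most $(M+1)^{-u}$. Hence (\ref{eq_match}) holds with high probability.

\subsection{Girth}

Call a cycle short if its length is at most $g$, counting loops and double edges as cycles. Every short cycle uses an edge of some bundle, because $Y$ has none. Take a half-edge in a bundle with $b$ edges. There are $O_g(1)$ routes of length at most $g$ leaving its vertex, and each returns through this half-edge with probability $O(1/b)$. So each bundle meets $O_g(1)$ short cycles on average. By Markov's inequality we can fix an outcome that satisfies (\ref{eq_match}) and has $O_g(\nu)$ short cycles.

While a short cycle exists, take one of minimal length $j$, and on it an edge $xy$ that belongs to a bundle. For large $M$ the same bundle contains an edge $x'y'$ at distance larger than $g$ from $xy$. If the bundle has two sides, take $x'$ on the side of $x$. Replace the two edges by $xy'$ and $x'y$. This is again a matching of the bundle.

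A new short cycle must use both new edges, since otherwise the two old edges would have been close. It then consists of these edges, a path from $x$ to $y$, and a path from $x'$ to $y'$. Each of the two paths formed a cycle with one of the old edges, so the new cycle has length at least $2j>j$. There are at most $d^g$ new short cycles.

Give a short cycle of length $j$ the weight $(d^g+1)^{g-j}$. Each switching decreases the total weight by at least $1$. The procedure therefore stops after $O_g(\nu)$ switchings, with a graph of girth larger than $g$. Each switching changes $e(A)$ by at most $2$, so (\ref{eq_match}) still holds. \qed

\end{document}
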